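# Adaptive Block Selection in the Primal-Dual Coordinate Method: Divergence of Greedy Rules and Convergence of an Anchored Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized primal-dual coordinate (RPDC) method of Zhu and Zhao (2020) draws its blocks uniformly. In unconstrained coordinate descent it is safe, and often much faster, to favor blocks with large residuals. We prove that a single linear constraint makes this unsafe. For any constant step sizes and any rule with a greedy bias, however slight, there is a smooth convex problem on which RPDC diverges exponentially with probability one. This covers the Gauss–Southwell rule, importance sampling, shrinking, and their mixtures with uniform sampling. The same conclusion holds whenever the sampling probabilities are a nonconstant, scale-invariant, locally Lipschitz function of the residuals.

We then show that adding one inner product to the Gauss–Southwell score restores convergence. The resulting deterministic method has the $O(N/K)$ rate of RPDC after $K$ iterations on $N$ blocks, improved by a computable greedy gain between $1$ and $N$. It converges linearly under local strong metric subregularity.

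## 1. Introduction

We study how blocks should be selected when a primal-dual coordinate method is applied to linear constrained convex programming,

$$
\text{(P)}\qquad \min_{u\in\mathbf R^n}\ F(u)=G(u)+\sum_{i=1}^N J_i(u_i)\quad\text{s.t.}\quad Au=b .
$$

Here $u=(u_1,\dots,u_N)$ with $N\ge2$, and $A=(A_1,\dots,A_N)$. The function $G$ is smooth and convex. Each $J_i$ is convex and includes the indicator of any constraint on block $i$. We write $J=\sum_iJ_i$.

### 1.1 Motivation

Zhu and Zhao (2020) apply RPDC to the support vector machine and machine learning portfolio problems,

$$
\text{(SVM)}\quad \min_{u\in[0,c]^n}\ \tfrac12u^\top Qu-\mathbf 1^\top u\quad\text{s.t. } y^\top u=0,
$$

$$
\text{(MLP)}\quad \min_u\ \tfrac12u^\top\Sigma u+\lambda\|u\|_1\quad\text{s.t. } \mu^\top u=\mu_0,\ \ \mathbf 1^\top u=1 .
$$

In both problems, most coordinates typically settle at a bound or at zero. Uniform sampling then spends most iterations on coordinates that do not move. Moreover, the whole gradient can be updated in $O(n)$ operations after a coordinate step, so the useful coordinates are cheap to find.

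This raises two questions. May the selection in RPDC depend on the residuals? Is there a greedy version of RPDC with the same guarantees?

### 1.2 Related works

RPDC is a coordinate version of the auxiliary problem method of Cohen and Zhu (1984). Close variants were analyzed by Gao, Xu and Zhang (2019) and Luke and Malitsky (2018). Staudigl and Jacquot (2023) and Bilenne (2024) allow more general samplings. In all these analyses, the sampling is independent of the iterates.

Prescribed orders have mainly been studied for the alternating direction method of multipliers (ADMM). Chen, He, Ye and Yuan (2016) showed that the cyclic order can diverge with three blocks. Xu and Wang (2026) gave a counterexample with an identity third block. Xu (2018) gave numerical evidence that small proximal steps do not repair the cyclic order. Sun, Luo and Ye (2020) proved that, under random permutations, the expected iterates converge on nonsingular linear systems.

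Without coupling constraints, there are well-developed theories of greedy selection (Tseng and Yun, 2009; Nutini et al., 2015) and adaptive sampling (Csiba et al., 2015; Perekrestenko et al., 2017). LIBSVM selects pairs of coordinates greedily and maintains feasibility (Chang and Lin, 2011). The greedy primal-dual method of Lei et al. (2017) requires a strongly convex and strongly concave saddle function, which excludes (P). To our knowledge, neither question of Section 1.1 has been answered.

Our proofs draw on several existing ideas. The counterexamples use parametric resonance, together with the corrector functions of stochastic approximation (Benveniste et al., 1990). They exploit a step-size-dependent bias similar to the one that Huo, Chen and Xie (2023) study for Markovian data. The convergent rule applies the method of conditional expectations (Raghavan, 1988) to a variant of the Lyapunov function of Zhu and Zhao. Its anchor plays the role of the accumulated error in Blackwell (1956) and in herding (Welling, 2009).

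### 1.3 Main contributions and outline

(i) Every rule with a greedy bias can make RPDC diverge almost surely, however small the constant steps are. The rule may be discontinuous and may use the entire history (Theorem 1).

(ii) The same is true of every nonconstant, scale-invariant, locally Lipschitz sampling rule, whether or not it is greedy (Theorem 2).

(iii) The Gauss–Southwell rule can diverge on a nonsingular linear system, even with exact block minimization (Theorem 3).

(iv) An anchored greedy rule derandomizes RPDC over the full dual step range of Zhu and Zhao. With adaptive dual steps, it improves the rate bound by a factor of up to $N$ (Theorems 4 and 5).

Section 2 fixes notation. Section 3 contains the divergence results, and Section 4 analyzes the anchored rule. Section 5 treats SVM and MLP, and Section 6 concludes. All proofs are in the supplementary material.

## 2. Preliminaries

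### 2.1 Notations and assumptions

**Assumption 1.** Each $J_i$ is proper, closed and convex. The function $G$ is convex with $B_G$-Lipschitz gradient. The Lagrangian of (P) has a saddle point.

Let $B_i\le B_G$ be a Lipschitz constant of $\nabla_iG$ with respect to $u_i$. Given positive definite matrices $D_i$, we write $D=\operatorname{diag}(D_1,\dots,D_N)$, $\langle x,x'\rangle_D=x^\top Dx'$ and $\|x\|_D^2=\langle x,x\rangle_D$.

### 2.2 Lagrangian and Karush-Kuhn-Tucker mapping

For $w=(u,p)$ and $v=Au-b$, define

$$
L(u,p)=F(u)+\langle p,v\rangle,\qquad L_\gamma(u,p)=L(u,p)+\tfrac\gamma2\|v\|^2,
$$

$$
H(w)=\big(\nabla G(u)+\partial J(u)+A^\top p,\ -v\big).
$$

The set of saddle points is $W^*=H^{-1}(0)$, and $F^*$ is the optimal value. The mapping $H$ is *strongly metrically subregular* at $w^*\in W^*$ if $\|w-w^*\|\le\mathfrak c\operatorname{dist}(0,H(w))$ for some $\mathfrak c$ and all $w$ near $w^*$.

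### 2.3 RPDC with a general selection rule

Put $q=p+\gamma v$ and $g=\nabla G(u)+A^\top q$. The candidate step of block $i$ is

$$
d_i=\arg\min_x\Big\{\langle g_i,x\rangle+J_i(u_i+x)-J_i(u_i)+\tfrac12\|x\|_{D_i}^2\Big\}.\tag{1}
$$

We denote the minimum value in (1) by $-\ell_i$, and call $r_i=\|d_i\|$ the *residual* of block $i$. Let $d=(d_1,\dots,d_N)$, and let $d^{(i)}$ be $d$ with all blocks except $i$ set to zero. Starting from $u^0\in\operatorname{dom}J$, RPDC selects a block $i_k$ and sets

$$
u^{k+1}=u^k+(d^k)^{(i_k)},\qquad p^{k+1}=p^k+\rho(Au^{k+1}-b).\tag{2}
$$

A *selection rule* specifies the conditional law $\pi^k$ of $i_k$ given the past. Zhu and Zhao prove convergence for uniform $\pi^k$. With their Euclidean core function, $D=I/\epsilon$, and their conditions are

$$
\epsilon\,(B_G+\gamma\|A\|^2)<1,\qquad 0<\rho<\frac{2\gamma}{2N-1}.\tag{3}
$$

**Definition 1 (Greedy bias).** Let $\bar r^k=\frac1N\sum_ir_i^k$ and $\delta>0$. A rule is *$\delta$-greedy* if, at every iteration,

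$$
\sum_i\pi^k_ir^k_i\ge\bar r^k,\qquad\text{and}\qquad \sum_i\pi_i^kr_i^k\ge(1+\delta)\bar r^k\ \text{ whenever }\ \min_ir^k_i\le\delta\bar r^k .
$$

Such a rule has to beat uniform sampling only when some block is almost idle. Each of the following rules is $\delta$-greedy for some $\delta>0$:

1. the Gauss–Southwell rule $i_k\in\arg\max_ir_i^k$;
2. importance sampling with $\pi_i^k\propto(r_i^k)^\alpha$, where $\alpha>0$;
3. the best of two or more uniform draws;
4. shrinking, meaning a uniform draw from $\{i:r_i^k\ge\alpha\max_jr_j^k\}$, where $0<\alpha\le1$;
5. any of these rules with a fixed positive probability, and a uniform draw otherwise.

For rules 1–3, the expected residual is continuous and homogeneous in $r$, and it exceeds $\bar r$ unless $r$ is constant. Rule 4 discards the smallest residuals. Mixing only reduces $\delta$.

**Definition 2 (Profile rule).** A *profile rule* has $\pi^k=\pi(y^k)$ with $y_i^k=(r_i^k)^2$, where $\pi$ is locally Lipschitz on $(0,\infty)^N$ and $\pi(ty)=\pi(y)$ for $t>0$.

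## 3. Divergence of RPDC under adaptive block selection

Throughout this section, $D=I/\epsilon$.

**Definition 3 (Divergent instance).** Consider an instance of (P) that satisfies Assumption 1 and has $J=0$, one linear constraint, and piecewise quadratic $G$. It is a *divergent instance* for a family of rules if there is a nonempty open set of starting points from which every rule in the family gives

$$
\liminf_{k\to\infty}\frac1k\log\operatorname{dist}(w^k,W^*)>0\quad\text{almost surely}.
$$

We reduce the construction of such instances to a scalar recursion. Let $a,h\in\mathbf R^n$ be linearly independent, with every block $h_i$ nonzero. Put $e_i=\|h_i\|^2$ and $c_i=\langle a_i,h_i\rangle$. Let $\mathcal I$ be the smallest interval containing all the ratios $c_i/e_i$. For $s\in\mathcal I$, define

$$
R_i(s)=\|a_i-sh_i\|,\qquad m_i(s)=\|a_i\|^2-c_is,\qquad S_i^\theta(s)=s+\theta(c_i-e_is).
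$$

These quantities describe coordinate descent on $\frac\theta2(h^\top u)^2-a^\top u$ in terms of $s=\theta h^\top u$. Block $i$ has residual $R_i(s)$. Selecting it increases $a^\top u$ by $m_i(s)$ and replaces $s$ by $S_i^\theta(s)$. If $\theta e_i\le1$, then $S_i^\theta$ maps $\mathcal I$ into itself.

Let $\mathcal P$ be a compact set of pairs $(s,\pi)$, where $s\in\mathcal I$ and $\pi$ is a probability vector. We say that $\mathcal P$ *covers* a family of rules if the following holds. Whenever rules in the family use probabilities $\pi^{(j)}\to\pi$ at residual vectors satisfying $r^{(j)}/\|r^{(j)}\|\to R(s)/\|R(s)\|$, we have $(s,\pi)\in\mathcal P$.

For a continuous function $\chi$ on $\mathcal I$, put

$$
M_{\theta,\chi}(s,\pi)=\sum_i\pi_i\big[m_i(s)+\chi(S_i^\theta(s))-\chi(s)\big].
$$

The terms in $\chi$ telescope along a run. Bounds on $M_{\theta,\chi}$ are therefore bounds on the long-run speed of $a^\top u$.

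**Lemma 1 (Curvature-dependent speed implies divergence).** *Let $0<\theta_0\le1/(2\|h\|^2)$, and let $\mathcal P$ cover a family of rules. Suppose that there are $\bar m>0$, $\theta_\pm\in(0,\theta_0]$ and continuous functions $\chi_\pm$ such that, on $\mathcal P$,*

$$
\sum_i\pi_im_i(s)>0,\qquad M_{\theta_-,\chi_-}<\bar m<M_{\theta_+,\chi_+}.\tag{4}
$$

*Then, for all $\epsilon,\gamma,\rho>0$, the family has a divergent instance with $\epsilon(B_G+\gamma\|A\|^2)\le3\theta_0\|h\|^2$.*

In the instance, $a^\top u$ and the multiplier form a weakly damped oscillator. The curvature of $G$ is $\theta_+$ while $a^\top u$ moves away from its optimal value, and $\theta_-$ while it returns. The difference in speed adds energy in every period. Under uniform sampling, the long-run speed does not depend on $\theta$, so this gain is absent.

### 3.1 Rules with a greedy bias

**Theorem 1 (Almost sure divergence of greedy rules).** *Let $N\ge2$ and $\delta,\epsilon,\gamma,\rho,c_0>0$. The family of all $\delta$-greedy rules has a divergent instance with $N$ scalar blocks and $\epsilon(B_G+\gamma\|A\|^2)\le c_0$.*

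Thus no reduction of the constants in (3) makes a greedy rule safe. For $N=2$, the instance has only two variables. Its mapping $H$ is continuous and positively homogeneous, with a unique zero. It is therefore globally strongly metrically subregular, which is the hypothesis under which Zhu and Zhao obtain a linear rate.

### 3.2 General residual-based sampling

**Theorem 2 (Rigidity of the sampling law).** *Let $N\ge2$ and $\epsilon,\gamma,\rho,c_0>0$. Every profile rule that is not constant on $(0,\infty)^N$ has a divergent instance with two-dimensional blocks and $\epsilon(B_G+\gamma\|A\|^2)\le c_0$.*

In particular, suppose that a profile rule treats the blocks symmetrically and converges under some condition of the form (3). Then it must sample uniformly whenever all residuals are positive.

### 3.3 The Gauss–Southwell rule on linear systems

For the Gauss–Southwell rule, divergence requires neither a coupled objective nor linearization.

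**Theorem 3 (Divergence on a linear system).** *Let $N\ge3$, $\epsilon,\gamma,\rho>0$ and $0<\alpha\le1$, with $\alpha\,(2+(N-1)\rho/\gamma)<4$. There is a nonsingular $A\in\mathbf R^{2N\times2N}$ with $\epsilon\gamma A_i^\top A_i=\alpha I_2$ for which the following holds. With $F=0$ and $b=0$, RPDC under the Gauss–Southwell rule has an exponentially divergent run without ties.*

The condition on $\rho$ holds throughout the range (3). For $\alpha=1$, each step minimizes $L_\gamma$ exactly over the selected block. The method is then a greedy multi-block ADMM with a multiplier update after each block.

## 4. Convergence and convergence rate analysis of the anchored rule

We add an *anchor* $z^k\in\mathbf R^n$. It accumulates the difference between an average step and the step actually taken.

**Algorithm 1 (Anchored greedy primal-dual coordinate method).** Choose $\eta\in(0,\frac12]$, $\beta\in[0,1]$, $p^0$, and $z^0=u^0\in\operatorname{dom}J$. At iteration $k$:

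1. Compute $d_j$ and $\ell_j$ from (1), and form the scores
$$
\Delta_j=\ell_j+\langle d_j,z_j^k-u_j^k\rangle_{D_j}-\big(\tfrac12-\eta\big)\|d_j\|_{D_j}^2 .
$$
2. Choose $i_k\in\arg\max_j\Delta_j$, and choose $t_k\in[1/N,1]$ with $\Delta_{i_k}\ge t_k\sum_j\Delta_j$.
3. Update
$$
\begin{aligned}
u^{k+1}&=u^k+d^{(i_k)},\\
p^{k+1}&=p^k+\rho(Au^{k+1}-b)+\rho(Nt_k-1)(Au^k-b),\\
\tilde z^{k+1}&=z^k+\eta\,(t_kd-d^{(i_k)}),\\
z^{k+1}&=(1-\beta t_k)\tilde z^{k+1}+\beta t_ku^k .
\end{aligned}
$$

The choice $t_k=1/N$ is always admissible. With this choice, the algorithm is exactly the RPDC iteration (2) in a deterministic order. For $\eta=\frac12$, the score is the Gauss–Southwell-q score $\ell_j$ of Tseng and Yun plus one inner product.

The largest admissible value of $t_k$ is

$$
t_k=\begin{cases}\min\{1,\ \Delta_{i_k}/\sum_j\Delta_j\},&\text{if }\sum_j\Delta_j>0,\\ 1,&\text{otherwise.}\end{cases}\tag{5}
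$$

We call $Nt_k\in[1,N]$ the *greedy gain*. Blocks with $d_j=0$ have $\Delta_j=0$. Hence (5) gives $t_k\ge1/s$ whenever at most $s\ge1$ blocks have nonzero residual.

**Assumption 2.** We have $D_i\succeq B_iI+\gamma A_i^\top A_i$ for every $i$. With $\tau=1+3\eta$, one of the following holds:

(a) $t_k\equiv1/N$ and $0<\rho<2\gamma/(2\tau N-1)$;

(b) $\eta=\frac12$ and $0<\rho\le\gamma/(6N)$.

For small $\eta$, case (a) includes every choice of parameters satisfying (3). Both cases allow blockwise step sizes. They also allow exact block minimization when $G=0$ and each $A_i$ has full column rank.

Fix $w^*=(u^*,p^*)\in W^*$. Put $\hat p=p-\rho v$ and $\mathcal E(u)=L(u,p^*)-F^*\ge0$, and define

$$
\Lambda(w,z)=\tfrac12\|u-u^*\|_D^2+\tfrac1{2\eta}\|z-u^*\|_D^2+\tau\big[L_\gamma(u,\hat p)-F^*\big]+\tfrac1{2N\rho}\|\hat p-p^*\|^2 .
$$

**Lemma 2 (Bounds on $\Lambda$).** *Under Assumptions 1 and 2, $\Lambda(w,z)$ is bounded above and below by positive multiples of $\|w-w^*\|^2+\|z-u^*\|^2+\mathcal E(u)$.*

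**Lemma 3 (Descent inequality).** *Under Assumptions 1 and 2, there is $c_1>0$, depending only on $N,\gamma,\rho,\eta$, such that*

$$
\Lambda(w^{k+1},\tilde z^{k+1})\le\Lambda(w^k,z^k)-t_k\Omega_k,
$$

*where $\Omega_k=\mathcal E(u^k)+c_1\big(\|d^k\|_D^2+\|v^k\|^2\big)$.*

### 4.1 Convergence and sublinear rate

Define

$$
T_K=\sum_{k<K}t_k\ge\frac KN,\qquad \bar u_K=\frac1{T_K}\sum_{k<K}t_ku^k .
$$

**Theorem 4 (Convergence, suboptimality and feasibility).** *Let Assumptions 1 and 2 hold, and let $\beta=0$.*

*(i) The sequence $\{w^k\}$ is bounded, and all its cluster points are saddle points.*

*(ii) There is a constant $C$, independent of $K$ and of the choices of $t_k$, such that*

$$
\|A\bar u_K-b\|+|F(\bar u_K)-F^*|\le\frac C{T_K}.
$$

The right-hand side is $CN/K$ divided by the average greedy gain. No expectation is involved.

### 4.2 Linear convergence under strong metric subregularity

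**Theorem 5 (Linear convergence).** *Let Assumptions 1 and 2 hold, and let $H$ be strongly metrically subregular at $w^*$. For each starting point there is $\beta_0>0$ such that, for $0<\beta\le\beta_0$ and all $K$,*

$$
\Lambda(w^K,z^K)\le e^{-\beta T_K/2}\,\Lambda(w^0,z^0).
$$

*In particular, $w^K\to w^*$ R-linearly.*

The local condition suffices because every run stays in one bounded set.

## 5. Support vector machine and machine learning portfolio problems

Take scalar blocks, so that $N=n$. For SVM, let $D_i=Q_{ii}+\gamma$; then (1) is a clipped gradient step. For MLP, let $D_i=\Sigma_{ii}+\gamma(\mu_i^2+1)$; then (1) is a soft-thresholding step. If the gradient is maintained, an iteration of Algorithm 1 reads one matrix column and takes $O(n)$ operations.

**Proposition 1.** *Suppose that SVM or MLP has a unique saddle point. Then Theorem 5 applies. Let $s$ be the number of indices $j$ for which*

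$$
-\nabla_jG(u^*)-A_j^\top p^*\notin\operatorname{int}\partial J_j(u_j^*).
$$

*Under Assumption 2(b), with $\beta$ as in Theorem 5 and $t_k$ given by (5), the greedy gain is at least $n/\max\{s,1\}$ for all large $k$.*

Under strict complementarity, $s$ is the number of coordinates strictly between their bounds in SVM, or the number of nonzero positions in MLP.

## 6. Conclusions

Selection rules that accelerate unconstrained coordinate descent can make RPDC diverge. An arbitrarily small greedy bias is enough, as is any nonconstant profile rule. Randomness itself is not needed: an anchored score gives deterministic guarantees and a provable greedy gain.

The results have limits. Our divergent instances depend on the step sizes, so they do not exclude diminishing steps or steps chosen from finer condition numbers. Theorems 1 and 2 use a piecewise quadratic $G$, and the classification for quadratic $G$ is not settled here. For Algorithm 1, we have not proved convergence of the whole sequence when the saddle point is not unique. The threshold $\beta_0$ in Theorem 5 depends on the subregularity constant.

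---

# Supplementary material

In Sections A–D we take $\epsilon=\gamma=1$. This loses no generality. Indeed, replace $(G,A,p,\rho)$ by $(\epsilon G,\sqrt{\epsilon\gamma}A,\sqrt{\epsilon/\gamma}\,p,\rho/\gamma)$. When $J=0$ and $b=0$, this turns (2) into the iteration with $\epsilon=\gamma=1$, and it leaves $u^k$ and $r^k$ unchanged.

## A. Proof of Lemma 1

**Step 1: Construct the instance.** For $K>1$, define

$$
\operatorname{tent}(y)=\max\Big\{0,\min\Big\{y,\frac{K-y}{K-1}\Big\}\Big\},
$$

$$
\psi(\xi,t)=\theta_-\xi+(\theta_+-\theta_-)\,t\operatorname{tent}(\xi/t),\qquad \psi(\xi,0)=\theta_-\xi .
$$

The function $\psi$ is continuous, and it is linear on each of finitely many sectors. Its slope in $\xi$ is $\theta_+$ where $0<\xi/t<1$, and $\theta_-$ where $\xi/t<0$. Fix $K$ so large that all its slopes in $\xi$ lie in $[\underline\theta,2\theta_0]$, where $\underline\theta=\frac12\min\{\theta_+,\theta_-\}$. Put

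$$
\Psi(\xi,t)=\int_0^\xi\psi(\xi',t)\,d\xi'+K't^2 .
$$

The tent contributes a multiple of $t^2\int_0^{\xi/t}\operatorname{tent}$, whose gradient is $O(|t|)$. Hence $\Psi$ is $C^1$, and it is a quadratic form on each sector. Since $\Psi_{\xi\xi}\ge\underline\theta$, we can fix $K'$ so that all these forms are positive definite. Then $\Psi$ is strongly convex, with its minimum at the origin.

Let $\lambda=2+\max_{s\in\mathcal I}|s|$. For a small $\kappa>0$, set $\sigma=\kappa^{3/2}$. Write $x=a^\top u$ and $\xi=h^\top u$. The instance is

$$
\min_u\ G(u)=\Psi(\xi,\kappa x)\quad\text{s.t.}\quad\sigma(x+\lambda\xi)=0 .
$$

Its saddle points are given by $x=\xi=p=0$. Also,

$$
B_G+\|A\|^2\le2\theta_0\|h\|^2+O(\kappa),
$$

which is at most $3\theta_0\|h\|^2$ for small $\kappa$. Below, $C$ and the constants in $O(\cdot)$ depend only on the data fixed before $\kappa$.

**Step 2: Find an invariant cone.** Put

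$$
\zeta=(x,p),\qquad f=-\sigma p,\qquad \varsigma=\psi(\xi,\kappa x)-\lambda f,
$$

and let

$$
\mathcal K=\{w:\ \operatorname{dist}(\varsigma,f\mathcal I)<\kappa^{7/4}\|\zeta\|\}.
$$

This set is open. It is nonempty because $a,h$ are independent and $\psi(\cdot,t)$ is onto.

Since $|\psi|\ge\underline\theta|\xi|$, we have $|\varsigma|+|\xi|=O(\sigma\|\zeta\|)$ on $\mathcal K$. The vector of candidate steps is therefore

$$
\begin{aligned}
d&=-\psi h-\kappa\Psi_ta-\sigma(a+\lambda h)\big(p+\sigma(x+\lambda\xi)\big)\\
&=fa-\varsigma h+O(\kappa^2\|\zeta\|).
\end{aligned}\tag{6}
$$

Suppose that block $i$ is selected, and mark the new values with $+$. Then

$$
\|\zeta^+-\zeta\|=O(\sigma\|\zeta\|),\qquad p^+-p=\rho\sigma x+O(\sigma^2\|\zeta\|).\tag{7}
$$

Moreover, $\xi^+-\xi=\langle h_i,d_i\rangle$, and $\psi$ is Lipschitz. So for a secant slope $\theta\in[\underline\theta,2\theta_0]$ of $\psi(\cdot,\kappa x)$,

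$$
\varsigma^+=(1-\theta e_i)\varsigma+\theta e_i\,f\frac{c_i}{e_i}+O(\kappa^2\|\zeta\|).\tag{8}
$$

We have $\theta e_i\le1$, $c_i/e_i\in\mathcal I$ and $f^+-f=O(\sigma^2\|\zeta\|)$. Consequently,

$$
\operatorname{dist}(\varsigma^+,f^+\mathcal I)\le\big[(1-\underline\theta\min_je_j)\kappa^{7/4}+C\kappa^2\big]\|\zeta\|<\kappa^{7/4}\|\zeta^+\|
$$

for small $\kappa$. Thus $\mathcal K$ is invariant under every selection.

**Step 3: Compute the mean motion.** By compactness, the inequalities (4) hold with a margin $3\nu$ for some $\nu\in(0,\bar m]$. Fix an integer $T\ge1$ with $2\max|\chi_\pm|\le\nu T$. Fix also a small $\eta>0$, to be chosen in Step 4.

Consider $T$ consecutive iterations starting in $\mathcal K$, numbered from $0$. Expectations are conditional on the preceding history. All estimates scale with $\|\zeta^0\|$, so we take $\|\zeta^0\|=1$. Terms $o(1)$ tend to zero as $\kappa\to0$, uniformly over states, histories and rules in the family.

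We claim that, for small $\kappa$,

$$
\mathbb E[\zeta^T-\zeta^0]=\sigma T\big[(-mp^0,\rho x^0)+O(\eta)\big]\tag{9}
$$

for a number $m$ satisfying

$$
\nu\le m\le C,\qquad(\bar m-m)x^0p^0\ge\nu|x^0p^0|-C\eta .\tag{10}
$$

The second component of (9) follows from (7). If $|p^0|<\eta$, then (6) gives $|x^T-x^0|\le C\eta\sigma T$, and we take $m=\bar m$.

Now let $|p^0|\ge\eta$. Then $f^k=f^0(1+o(1))$ for $k\le T$. Let $s^k$ be the point of $\mathcal I$ nearest to $\varsigma^k/f^0$. Since $\kappa^{7/4}=o(\sigma)$, equation (6) gives

$$
r^k=|f^0|\big(R(s^k)+o(1)\big),\qquad x^{k+1}-x^k=f^0\big(m_{i_k}(s^k)+o(1)\big).
$$

By the covering property and compactness, $(s^k,\pi^k)$ is within $o(1)$ of $\mathcal P$. Define

$$
m=\frac1T\,\mathbb E\sum_{k<T}m_{i_k}(s^k).
$$

Then (9) holds, and the first inequality of (4) gives $\nu\le m\le C$. This proves the claim when $|x^0|<\eta$.

Finally, let $|x^0|\ge\eta$ as well. Then $x^k$ has the sign of $x^0$, and $|\xi^k|=O(\sigma)<\kappa|x^k|$. The sign of $\xi^k$ is that of

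$$
\psi(\xi^k,\kappa x^k)=f^0(\lambda+s^k+o(1)),
$$

which is the sign of $-p^0$. Hence, throughout the window, the slope in (8) is $\theta_+$ if $x^0p^0<0$ and $\theta_-$ if $x^0p^0>0$.

With the corresponding sign, (8) gives $s^{k+1}=S_{i_k}^{\theta_\pm}(s^k)+o(1)$. Telescoping yields

$$
m=\frac1T\,\mathbb E\sum_{k<T}M_{\theta_\pm,\chi_\pm}(s^k,\pi^k)-\frac1T\,\mathbb E\big[\chi_\pm(s^T)-\chi_\pm(s^0)\big]+o(1).
$$

Therefore $\pm(m-\bar m)\ge\nu$, which proves (10).

**Step 4: Prove exponential growth.** Define

$$
\omega(\zeta)=xp\,\frac{x^2-p^2}{x^2+p^2},\qquad V(\zeta)=\frac\rho2x^2+\frac{\bar m}2p^2+\varepsilon_1\omega(\zeta).
$$

On the unit circle, $\langle\nabla\omega,(-mp,\rho x)\rangle$ equals $\rho$ at $p=0$ and $m$ at $x=0$. It is Lipschitz on the circle, uniformly for $m\in[\nu,C]$. Hence it is at least $\min\{\rho,\nu\}-C|xp|$.

The quadratic part of $V$ has derivative $\rho(\bar m-m)xp$ along $(-mp,\rho x)$. So (9) and (10) give

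$$
\frac{\langle\nabla V(\zeta^0),\mathbb E[\zeta^T-\zeta^0]\rangle}{\sigma T}\ge(\rho\nu-C\varepsilon_1)|x^0p^0|+\varepsilon_1\min\{\rho,\nu\}-C\eta .
$$

Choose $\varepsilon_1>0$ so small that $C\varepsilon_1\le\rho\nu$ and $V$ is positive on the unit circle. Then choose $\eta$ so that the right-hand side is bounded below by a positive constant. By (7) and Taylor's formula, there is $c>0$, independent of $\kappa$, such that

$$
\mathbb E\big[\log V(\zeta^T)-\log V(\zeta^0)\big]\ge c\sigma T-C\sigma^2T^2 .
$$

Fix $\kappa$ so small that this bound is positive and the preceding estimates hold.

For any start in $\mathcal K$, the sequence $\log V(\zeta^{jT})$ has bounded increments, and their conditional means are bounded below by a positive constant. By the strong law for bounded martingale differences, the sequence grows at least linearly, almost surely. Estimate (7) covers the intermediate iterations. Since $V(\zeta)\le C\operatorname{dist}^2(w,W^*)$, the lemma follows. ∎

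## B. Proof of Theorem 1

Take $a=(1,\dots,1)$ and $h=(N-1,-1,\dots,-1)$. Then $\mathcal I=[-1,1/(N-1)]$. On this interval,

$$
R_i(s)=m_i(s)=1-sh_i\ge0,\qquad\frac1N\sum_im_i(s)=1,\qquad S_i^\theta(s)=s+\theta h_im_i(s).
$$

Let $\mathcal P$ consist of the pairs $(s,\pi)$ such that $\sum_i\pi_im_i(s)\ge1$, and such that this sum is at least $1+\delta$ if $\min_im_i(s)<\delta$. This set is compact and covers all $\delta$-greedy rules. The first inequality of (4) holds on it. Set

$$
\theta_+=\theta_0=\frac{\min\{1,c_0\}}{3\|h\|^2}.
$$

*The speed at curvature $\theta_+$.* Let $\chi(s)=e^{K|s|}$, where $e^{K\theta_+\delta}>N$. We show that

$$
\sum_i\pi_i\chi(S_i^{\theta_+}(s))>\chi(s)\tag{11}
$$

at every point of $\mathcal P$ where $\sum_i\pi_im_i(s)=1$. At such a point, $s\sum_i\pi_ih_i=0$ and $\min_im_i(s)\ge\delta$.

If $s=0$, then every $S_i^{\theta_+}(s)$ is nonzero, and (11) holds. If $s\ne0$, then $\pi_1=1/N$. So with probability at least $1/N$, the selected $h_i$ has the sign of $s$. In that case $|S_i^{\theta_+}(s)|\ge|s|+\theta_+\delta$, and (11) follows from the choice of $K$.

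By continuity, (11) holds on a neighborhood of these points. On the rest of $\mathcal P$, the quantity $\sum_i\pi_im_i(s)-1$ is bounded below by a positive number. Taking $\chi_+$ to be a small positive multiple of $\chi$, we obtain $\min_{\mathcal P}M_{\theta_+,\chi_+}>1$. Choose $\bar m$ strictly between $1$ and this minimum.

*The speed at curvature $\theta_-$.* Let $\chi_-(s)=s^2/(2\theta_-)$. For every $i$,

$$
\begin{aligned}
m_i(s)+\chi_-(S_i^{\theta_-}(s))-\chi_-(s)&=1-s^2h_i^2+\frac{\theta_-}2h_i^2m_i(s)^2\\
&\le1+\frac{N^4\theta_-}2 .
\end{aligned}
$$

This is less than $\bar m$ for small $\theta_-\in(0,\theta_0]$. Lemma 1 completes the proof. ∎

## C. Proof of Theorem 2

**Step 1: Choose a residual profile.** We claim that $\pi$ is differentiable at some $y^0\in(0,\infty)^N$ with

$$
\phi:=\pi'(y^0)^\top y^0\ne0 .
$$

Suppose not. By Rademacher's theorem, the locally Lipschitz function $\Phi(y)=\langle\pi(y),y\rangle$ then has gradient $\pi(y)$ almost everywhere. Since $\pi$ is continuous, $\Phi$ is $C^1$ and $\nabla\Phi=\pi$ everywhere.

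Because $\sum_i\pi_i=1$, we get $\Phi(y+t\mathbf 1)=\Phi(y)+t$ for $t>0$. Differentiating in $y$ and using scale invariance gives

$$
\pi(y)=\pi(y+t\mathbf 1)=\pi(\mathbf 1+y/t).
$$

Letting $t\to\infty$ shows that $\pi$ is constant, a contradiction.

Write $\pi^0=\pi(y^0)$. If $\pi_i^0\in\{0,1\}$, then $\pi_i$ has an extremum at $y^0$, so its gradient vanishes there. Since $\phi\ne0$, at least two entries of $\pi^0$ are positive. We can therefore choose $\tilde c\in\mathbf R^N$ and $e\in(0,\infty)^N$ with

$$
\sum_i\pi_i^0\tilde c_i=0,\qquad\sum_i\pi_i^0\tilde c_i^2=1,\qquad\sum_i\pi_i^0e_i=1,\qquad\langle\phi,e\rangle\ne0 .
$$

**Step 2: Expand the speed.** For small $\varepsilon>0$, take

$$
h_i=\big(0,\sqrt{e_i}\big),\qquad a_i=\Big(\sqrt{y_i^0},\ \varepsilon\tilde c_i/\sqrt{e_i}\Big).
$$

Put $\theta_0=\min\{1,c_0\}/(3\|h\|^2)$, which does not depend on $\varepsilon$. Write $s=\varepsilon z$. Then $z$ ranges over a fixed compact interval, and

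$$
R_i(s)^2=y_i^0+\varepsilon^2\frac{(\tilde c_i-e_iz)^2}{e_i},\qquad m_i(s)=y_i^0+\varepsilon^2\Big(\frac{\tilde c_i^2}{e_i}-\tilde c_iz\Big).
$$

The graph $\mathcal P$ of $s\mapsto\pi(R_1(s)^2,\dots,R_N(s)^2)$ is compact and covers the rule. By differentiability at $y^0$, uniformly on $\mathcal P$,

$$
\sum_i\pi_im_i(s)=\Phi(y^0)+\varepsilon^2P(z)+o(\varepsilon^2),
$$

where

$$
P(z)=\sum_i\phi_i\frac{(\tilde c_i-e_iz)^2}{e_i}+\sum_i\pi_i^0\frac{\tilde c_i^2}{e_i}.
$$

The polynomial $P$ is quadratic, with leading coefficient $\langle\phi,e\rangle$.

**Step 3: Construct the correctors.** In the variable $z$, the map $S_i^\theta$ is $z\mapsto(1-\theta e_i)z+\theta\tilde c_i$. Define

$$
(\mathcal L_\theta\chi)(z)=\sum_i\pi_i^0\chi\big((1-\theta e_i)z+\theta\tilde c_i\big)-\chi(z).
$$

Put $\mu_2=\sum_i\pi_i^0e_i^2$ and $v_\theta=\theta/(2-\theta\mu_2)$. For $\theta\le\theta_0$ we have $\theta\mu_2\le\theta\max_ie_i<1$. Direct calculation gives

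$$
\mathcal L_\theta z=-\theta z,\qquad\mathcal L_\theta z^2=-\theta(2-\theta\mu_2)(z^2-v_\theta)-2\theta^2z\sum_i\pi_i^0e_i\tilde c_i .
$$

Hence there is a quadratic polynomial $\chi_\theta$, independent of $\varepsilon$, such that

$$
P+\mathcal L_\theta\chi_\theta\equiv P(0)+\langle\phi,e\rangle v_\theta .
$$

Take $\chi(s)=\varepsilon^2\chi_\theta(s/\varepsilon)$. Since $\pi=\pi^0+o(1)$ on $\mathcal P$,

$$
M_{\theta,\chi}=\Phi(y^0)+\varepsilon^2\big[P(0)+\langle\phi,e\rangle v_\theta\big]+o(\varepsilon^2).
$$

The function $v_\theta$ is strictly increasing, so the bracket takes different values at $\theta_0$ and $\theta_0/2$. Call these two curvatures $\theta_+$ and $\theta_-$, with $\theta_+$ giving the larger value. Since $\Phi(y^0)>0$, all of (4) holds for small $\varepsilon$ and a suitable $\bar m>0$. Lemma 1 completes the proof. ∎

## D. Proof of Theorem 3

Identify each block with $\mathbf C$, and index the blocks modulo $N$. For each $N$th root of unity $\omega$, choose $s_\omega>0$. Let $S$ be the Hermitian circulant matrix with eigenvectors $(\omega^j)_j$ and eigenvalues $s_\omega$. Put $A=S^{1/2}$, viewed as a real $2N\times2N$ matrix. We will arrange that $\frac1N\sum_\omega s_\omega=\alpha$, which gives $A_i^\top A_i=\alpha I_2$.

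**Step 1: Describe a growing run.** Let $\mathbf e_l$ be the $l$th coordinate vector. For complex $\lambda$ with $|\lambda|>1$, define

$$
u^k=\sum_{l=-\infty}^{k-1}\lambda^l\mathbf e_l,\qquad p^k=\rho\sum_{l=-\infty}^kAu^l .
$$

These sequences satisfy the multiplier update in (2), and $u^{k+1}-u^k=\lambda^k\mathbf e_k$. Summing geometric series in each eigendirection shows that $g^k=A^*p^k+Su^k$ satisfies $g^k_{k+j}=\lambda^k\Gamma_j(\lambda)$, where

$$
\Gamma_j(\lambda)=\frac1N\sum_\omega s_\omega\,\omega^j\,\frac{\omega}{\lambda-\omega}\Big(1+\frac{\rho\lambda}{\lambda-\omega}\Big).
$$

Since $d^k=-g^k$, this is a Gauss–Southwell run without ties, provided that

$$
\Gamma_0(\lambda)=-1,\qquad|\Gamma_j(\lambda)|<1\quad(1\le j<N).\tag{12}
$$

**Step 2: Choose the eigenvalues for $\omega\ne1$.** Let $\Gamma_j^\circ$ be the part of the sum over $\omega\ne1$, evaluated at $\lambda=1$. For $1\le j<N$,

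$$
\sum_{\omega\ne1}\frac{(\omega^j-1)\omega}{1-\omega}=-\sum_{\omega\ne1}(\omega+\dots+\omega^j)=j,
$$

$$
\sum_{\omega\ne1}\frac{(\omega^j-1)\omega}{(1-\omega)^2}=\frac12\sum_{\omega\ne1}|1+\dots+\omega^{j-1}|^2=\frac{j(N-j)}2 .
$$

First take $s_\omega=\alpha N/(N-1)$ for all $\omega\ne1$. The hypothesis on $\rho$ then gives

$$
\Gamma_j^\circ-\Gamma_0^\circ=\frac{\alpha j}{N-1}\Big(1+\frac{\rho(N-j)}2\Big)\in(0,2).
$$

Next, add a small $\varepsilon>0$ to the eigenvalue at $e^{2\pi\mathrm i/N}$, and subtract it from the eigenvalue at $e^{-2\pi\mathrm i/N}$. The inequalities $|-1+\Gamma_j^\circ-\Gamma_0^\circ|<1$ persist. Since $N\ge3$, we now also have

$$
\operatorname{Im}\Gamma_0^\circ=\frac\varepsilon N\cot\frac\pi N\ne0 .
$$

**Step 3: Solve for $\lambda$.** Set $s_1=\sigma^2$, and lower each other eigenvalue by $\sigma^2/(N-1)$. This keeps the mean eigenvalue equal to $\alpha$. With $\lambda=1+\sigma\mu$, the equation $\Gamma_0(\lambda)=-1$ becomes

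$$
\frac{\rho}{N\mu^2}+1+\Gamma_0^\circ+O(\sigma)=0 .
$$

Its left-hand side is analytic near $\sigma=0$ for $\mu\ne0$. Since $1+\Gamma_0^\circ$ is not real, at $\sigma=0$ there is a simple root with $\operatorname{Re}\mu>0$. By the implicit function theorem, this root persists for small $\sigma>0$, and it gives $|\lambda|>1$.

The term $\omega=1$ is the same in every $\Gamma_j$. Hence $\Gamma_j(\lambda)\to-1+\Gamma_j^\circ-\Gamma_0^\circ$ as $\sigma\to0$, and (12) holds for small $\sigma$. ∎

## E. Proof of Lemma 2

We have

$$
L_\gamma(u,\hat p)-F^*=\mathcal E(u)+\langle\hat p-p^*,v\rangle+\tfrac\gamma2\|v\|^2,\qquad v=A(u-u^*).
$$

This gives the upper bound. For the lower bound, Assumption 2 implies

$$
\gamma\|v\|^2\le N\gamma\sum_i\|A_i(u_i-u_i^*)\|^2\le N\|u-u^*\|_D^2 .
$$

Put $M=\tau N\ge1$. In both cases of Assumption 2,

$$
\frac\rho\gamma<\frac2{2M-1}\le\frac{M+1}{M^2}.
$$

Therefore, for some $\varepsilon\in(0,1)$, the quadratic form

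$$
\frac\gamma2\Big(\tau+\frac{1-\varepsilon}N\Big)\|v\|^2+\tau\langle\hat p-p^*,v\rangle+\frac1{2N\rho}\|\hat p-p^*\|^2
$$

is positive definite in $(v,\hat p-p^*)$. The function $\Lambda$ is at least this form plus

$$
\frac\varepsilon2\|u-u^*\|_D^2+\frac1{2\eta}\|z-u^*\|_D^2+\tau\mathcal E(u).
$$

Since $p=\hat p+\rho v$, the lower bound follows. ∎

## F. Proof of Lemma 3

Drop the index $k$, write $i=i_k$, and mark the new values with $+$.

**Step 1: Estimate the primal and anchor terms.** The objective in (1) is $1$-strongly convex in the $D_i$-norm and vanishes at $0$. Hence $\ell_i\ge\frac12\|d_i\|_{D_i}^2$. Assumption 2 gives $L_\gamma(u^+,p)-L_\gamma(u,p)\le-\ell_i$. Therefore

$$
\tau\big[L_\gamma(u^+,p)-L_\gamma(u,p)\big]\le-\ell_i-\tfrac{3\eta}2\|d_i\|_{D_i}^2 .\tag{13}
$$

When $(u,z)$ is replaced by $(u^+,\tilde z^+)$, the first two terms of $\Lambda$ change by

$$
\langle d_i,u_i-z_i\rangle_{D_i}+\tfrac12\|d_i\|_{D_i}^2+t\langle d,z-u^*\rangle_D+\tfrac\eta2\|td-d^{(i)}\|_D^2 .\tag{14}
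$$

The unknown $u^*$ appears in (14) only in a term that does not involve $i$. Since $0<t\le1$, we have

$$
\|td-d^{(i)}\|_D^2\le\|d_i\|_{D_i}^2+t\|d\|_D^2 .
$$

Let $X$ be the sum of (14) and the left-hand side of (13). Using $\Delta_i\ge t\sum_j\Delta_j$, we obtain

$$
\begin{aligned}
X&\le-\Delta_i+t\langle d,z-u^*\rangle_D+\tfrac{\eta t}2\|d\|_D^2\\
&\le t\Big[-\sum_j\ell_j+\langle d,u-u^*\rangle_D+\tfrac{1-\eta}2\|d\|_D^2\Big].
\end{aligned}
$$

Now sum the objectives in (1), and compare their minimizer $d$ with $u^*-u$. Strong convexity, followed by convexity of $G$, gives

$$
\begin{aligned}
-\sum_j\ell_j+\langle d,u-u^*\rangle_D+\tfrac12\|d\|_D^2
&\le\langle g,u^*-u\rangle+J(u^*)-J(u)\\
&\le F^*-F(u)-\langle q,v\rangle .
\end{aligned}
$$

Consequently,

$$
X\le-t\Big[\mathcal E(u)+\langle p-p^*,v\rangle+\gamma\|v\|^2+\tfrac\eta2\|d\|_D^2\Big].\tag{15}
$$

**Step 2: Estimate the multiplier terms.** The multiplier update gives

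$$
\hat p^+=\hat p+N\rho t\,v=p+\rho(Nt-1)v .
$$

Since $v^+=v+A_id_i$, it follows that

$$
\begin{aligned}
&\big[L_\gamma(u^+,\hat p^+)-L_\gamma(u^+,p)\big]+\big[L_\gamma(u,p)-L_\gamma(u,\hat p)\big]\\
&\qquad=N\rho t\|v\|^2+\rho(Nt-1)\langle v,A_id_i\rangle ,
\end{aligned}\tag{16}
$$

and

$$
\frac{\|\hat p^+-p^*\|^2-\|\hat p-p^*\|^2}{2N\rho}=t\langle p-p^*,v\rangle+t\rho\Big(\frac{Nt}2-1\Big)\|v\|^2 .\tag{17}
$$

**Step 3: Combine the estimates.** Adding (15), $\tau$ times (16), and (17) gives

$$
\begin{aligned}
\Lambda(w^+,\tilde z^+)-\Lambda(w,z)\le{}&-t\Big[\mathcal E(u)+\tfrac\eta2\|d\|_D^2+\big(\gamma-\rho(\tau N+\tfrac{Nt}2-1)\big)\|v\|^2\Big]\\
&+\tau\rho(Nt-1)\langle v,A_id_i\rangle .
\end{aligned}
$$

In case (a), the last term vanishes. The coefficient of $\|v\|^2$ in the bracket is $\gamma-\rho(\tau N-\frac12)>0$.

In case (b), we have $\tau=\frac52$ and $\frac\eta2=\frac14$, and the coefficient of $\|v\|^2$ is at least $\gamma/2$. Since $\sqrt\gamma\,\|A_id_i\|\le\|d\|_D$, the last term is at most

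$$
\tfrac5{12}\,t\sqrt\gamma\,\|v\|\,\|d\|_D\le t\Big[\tfrac18\|d\|_D^2+\tfrac{25}{72}\gamma\|v\|^2\Big].
$$

So in case (b) we may take $c_1=\min\{1,\gamma\}/8$. ∎

## G. Proof of Theorem 4

(i) For $\beta=0$, we have $z^{k+1}=\tilde z^{k+1}$. Lemmas 2 and 3 show that $\{w^k\}$ stays in a bounded set determined by $\Lambda_0=\Lambda(w^0,z^0)$. They also give $\sum_kt_k\Omega_k\le\Lambda_0$. Since $t_k\ge1/N$, both $d^k$ and $v^k$ tend to zero.

The candidate step $d$ is a continuous function of $w$, because proximal mappings are continuous. Every cluster point therefore has $d=0$ and $v=0$. These equations are equivalent to $0\in H(w)$.

(ii) Summing $\hat p^{k+1}-\hat p^k=N\rho t_kv^k$ gives

$$
A\bar u_K-b=\frac{\hat p^K-\hat p^0}{N\rho T_K}.
$$

The numerator is bounded in terms of $\Lambda_0$. By convexity, $0\le\mathcal E(\bar u_K)\le\Lambda_0/T_K$. Finally,

$$
F(\bar u_K)-F^*=\mathcal E(\bar u_K)-\langle p^*,A\bar u_K-b\rangle ,
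$$

which proves the claim. ∎

## H. Proof of Theorem 5

The set $W^*$ is convex, and $w^*$ is isolated in it. Hence $W^*=\{w^*\}$. Since $H$ has a closed graph, $\operatorname{dist}(0,H(w))$ is bounded away from zero on compact sets that exclude $w^*$. The subregularity inequality therefore holds on every bounded set, with a constant depending on the set.

The optimality condition of (1) gives

$$
\big(\nabla G(u+d)-\nabla G(u)-Dd,\ -v-Ad\big)\in H(u+d,q).
$$

Write $\Lambda_k=\Lambda(w^k,z^k)$, and suppose that $\Lambda_k\le\Lambda_0$. Then $(u^k+d^k,q^k)$ lies in a fixed bounded set. Subregularity and the triangle inequality give

$$
\|w^k-w^*\|^2\le C\,\Omega_k .
$$

Put $Z=\frac1{2\eta}\|\tilde z^{k+1}-u^*\|_D^2$. We have $\|\tilde z^{k+1}-z^k\|_D\le\eta\|d^k\|_D$. Also, by Lemma 2, the terms of $\Lambda_k$ other than the anchor term sum to at most a constant times $\Omega_k$. So there is $C_1$, independent of $k$ and $\beta$, such that

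$$
\Lambda_k\le2Z+C_1\Omega_k,\qquad\tfrac1{2\eta}\|u^k-u^*\|_D^2\le C_1\Omega_k .
$$

Lemma 3 and convexity of the squared norm now yield

$$
\begin{aligned}
\Lambda_{k+1}&\le\Lambda_k-t_k\big[(1-\beta C_1)\Omega_k+\beta Z\big]\\
&\le\big(1-\tfrac12\beta t_k\big)\Lambda_k ,
\end{aligned}
$$

provided that $\beta\le\beta_0:=\min\{1,2/(3C_1)\}$. In particular, $\Lambda_{k+1}\le\Lambda_0$, so the estimate holds for all $k$ by induction. Lemma 2 and $T_K\ge K/N$ give R-linear convergence. ∎

## I. Proof of Proposition 1

For both problems, the graph of $H$ is a finite union of polyhedra. Robinson (1981) proved that, for such a mapping, there is a constant $\mathfrak c$ with

$$
\operatorname{dist}(w,H^{-1}(0))\le\mathfrak c\operatorname{dist}(0,H(w))
$$

whenever $\operatorname{dist}(0,H(w))$ is sufficiently small. With a unique saddle point, this gives strong metric subregularity. Theorem 5 then yields $w^k\to w^*$.

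Let $j$ be any index other than the $s$ indices in the statement. The interior condition and $w^k\to w^*$ imply that $u_j^k+d_j^k=u_j^*$ for all $k\ge k_0$, for some $k_0$.

If $j$ is selected at some $k\ge k_0$, then $u_j=u_j^*$ from that iteration onward. If $j$ is never selected again, then $u_j^k$ is constant, so it equals its limit $u_j^*$. In either case, $d_j^k=0$ for all large $k$.

Eventually, therefore, at most $s$ blocks have nonzero residual, and (5) gives $t_k\ge1/\max\{s,1\}$. ∎
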